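# BEYOND THE SQUARE ROOT: WASSERSTEIN RATES FOR STABLE NEXT-STATE PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deterministic next-state samplers are trained to predict the conditional mean of the next point on a teacher path. The analysis of Physics-Aligned Finite Maps (PAFM) bounds their Wasserstein discretization error by $O(\sqrt h)$, where $h$ is the largest step, provided that the learned maps are Lipschitz stable. We improve this exponent under the same requirement on the learned maps. If the teacher velocity is $\alpha$-Hölder in time and light-tailed, and the prior has finitely many degrees of freedom, the error is $\widetilde O(h^{\gamma})$ with $\gamma=\min\{1/(2-\alpha),\,2/3\}$. The bound holds for every coupling and every grid. It does not involve the ambient dimension, and it needs neither a density nor a Lipschitz drift. When the learned increments are also Lipschitz on the teacher states, the exponent is $1/(2-\alpha)$ for all $\alpha\le1$. A Gaussian heat bridge with two free variables gives matching lower bounds. Thus the first result is optimal for $\alpha\le1/2$ and the second for every $\alpha$, up to logarithms.

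## 1 INTRODUCTION

Generative models for physical fields must often produce samples on a nonlinear constraint set. PAFM (Anonymous, 2026) interpolates between noise and data in free variables, applies a completion map $D$ to obtain feasible states, and learns one deterministic map $T_k$ for each interval of a time grid. Squared-loss training drives $T_k$ toward the conditional mean of the next state, so every step loses some variance.

The main theoretical result of that paper, its finite-budget transport bound, measures the accumulated loss. Suppose that $T_k$ is $(1+Lh_k)$-Lipschitz and that a teacher step of length $h_k$ has expected conditional variance at most $M_0^2h_k^2$. Its Eq. 23 then gives

$$
W_2(\widehat\mu_N,p_{\rm data})\le e^L\big(e_0+B+M_0\sqrt h\big)+\eta. \tag{1}
$$

Here $e_0$ is the prior mismatch, $B$ is the sum of the regression errors, and $\eta$ is the bias of the terminal teacher law.

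The square root would be correct if the discarded fluctuations behaved like the steps of a random walk. A smooth teacher path, however, keeps nearly the same velocity for many steps. Classical numerical analysis does not exploit this directly, because it needs smooth trajectories of the *averaged* velocity field. Stability is also much weaker than a Lipschitz bound on the drift $(T_k-\mathrm{id})/h_k$. For instance, a stable step may project onto a convex set.

We show that smoothness of the individual teacher paths is nevertheless enough, and we prove three results. **(I)** Under the stability hypothesis of Eq. 1, an $\alpha$-Hölder teacher velocity raises the exponent to $\min\{1/(2-\alpha),2/3\}$. **(II)** A Lipschitz condition on the increments, imposed only on the support of the teacher, removes the cap at $2/3$. **(III)** The exponent $1/(2-\alpha)$ cannot be exceeded over $C^{1,\alpha}$ completions, even with exact regression. In particular, Eq. 1 is sharp for Lipschitz completions, so any better exponent requires an additional hypothesis.

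## 2 RELATED WORK

**Rates from stability alone.** Eq. 1 is the closest earlier result. Order $1/2$ is also the established rate in neighboring problems with only one-sided control of the velocity. These include explicit Euler schemes for dissipative probability vector fields (Cavagnari et al., 2021), upwind schemes for one-sided Lipschitz continuity equations (Delarue et al., 2016), and Euler approximations of Lagrangian flows (Londoño & Olivera, 2019). We use the further fact that the drift is a conditional mean of smooth paths.

**First-order sampling bounds.** Bansal et al. (2024) prove first-order convergence for a Lipschitz learned drift, with a constant determined by the acceleration of the averaged flow. Stéphanovitch (2026) derives the necessary regularity for weakly log-concave targets and obtains the rate $\widetilde O(\sqrt d/N)$. Brosse & Dalalyan (2026) bound the acceleration for every data law along the Gaussian smoothing path, which gives first order between positive noise levels when amplification is bounded. The last two analyses use independent Gaussian noise added in the state space. Nonlinear completion or a dependent coupling can destroy that structure. We know of no earlier exponent above $1/2$ for general completed paths under stability alone.

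**Origins of the tools.** Conditional velocity covariance acts as a kinetic stress in flow matching (Tsimpos & Marzouk, 2025), and Liu et al. (2026) use it to express the leading weak Euler error. Our energy estimate is a finite-difference counterpart of the kinetic energy balance. Propagating transport potentials through a Hamilton–Jacobi inequality follows Bobkov et al. (2001) and Kuwada (2010). Soft minima are standard in regularized transport (Cuturi, 2013; Taşkesen et al., 2021). Their logarithmic cost in the number of terms is used by Bentkus (1990) and Chernozhukov et al. (2013). Our two dyadic arguments follow the patterns of Young (1936) and Campanato (1964).

## 3 METHOD

### 3.1 OVERVIEW

The proof of Eq. 1 pays for the size of the velocity fluctuation at every step. We pay for its change over a window of many steps. The fluctuation has conditional mean zero at each grid point of the window. Consequently, its correlation with an analytic test field nearly vanishes at many times, which forces the derivative of that correlation to be small. This derivative controls the error of one transition.

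Two further ingredients are needed. We construct an analytic version of the quadratic Kantorovich potential that remains monotone under contractions. We also prove that stability itself limits how fast the fluctuation can change.

### 3.2 TEACHER PATHS AND DEPLOYED MAPS

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb P)$. Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences.

A teacher path is a process $X(t)\in\mathbb R^d$, $t\in[0,1]$, with $C^1$ sample paths and $X(0)\in L^2$. Its maximal speed is $\Gamma=\sup_t|\dot X(t)|$. Fix a grid $0=t_0<\dots<t_N=1$ and put

$$
h_k=t_{k+1}-t_k,\qquad h=\max_kh_k\le\tfrac12,\qquad \ell=\lceil\log_2(1/h)\rceil .
$$

Let $X_k=X(t_k)$, $\mu_k=\mathrm{Law}(X_k)$ and $m_k(x)=\mathbb E[X_{k+1}\mid X_k=x]$. The sampler has laws $\widehat\mu_{k+1}=(T_k)_\#\widehat\mu_k$, where $T_k$ includes any recovery step. Define

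$$
b_k=\|T_k(X_k)-m_k(X_k)\|,\qquad B=\sum_kb_k,\qquad e_0=W_2(\widehat\mu_0,\mu_0),\qquad \eta=W_2(\mu_N,p_{\rm data}).
$$

The assumptions involve parameters $L\ge0$, $M>0$, $H\ge1$ and $\alpha\in[0,1]$.

- **(A1) Stability.** Each $T_k:\mathbb R^d\to\mathbb R^d$ is $(1+Lh_k)$-Lipschitz.
- **(A2) Path regularity.** We have $\|\dot X(t)-\dot X(s)\|\le M|t-s|^\alpha$ for $s\ne t$, $\mathbb E\Gamma^4\le M^4$, and $\mathbb P(\Gamma>M)\le h^4$.
- **(A3) Quantization at node $k$.** Some set $\mathcal Y_k$ of at most $e^H$ points satisfies $\|\mathrm{dist}(X_k,\mathcal Y_k)\|\le Mh$.

It suffices to assume (A1) on a set containing the teacher and sampler states. Indeed, Kirszbraun's theorem extends a Lipschitz map from any subset of $\mathbb R^d$ to the whole space with the same constant. Assumptions (A2) and (A3) do not involve the learned maps, and Corollary 3 verifies them for completed heat bridges.

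### 3.3 OSCILLATION OF THE VELOCITY FLUCTUATION

Decompose the velocity of step $k$ as

$$
U_k=\frac{X_{k+1}-X_k}{h_k},\qquad \bar U_k=\mathbb E[U_k\mid X_k],\qquad \xi_k=U_k-\bar U_k .
$$

Call $\tau=2^{1-Q}$, with $Q$ an integer, *admissible* if $128\ell^4h\le\tau\le1$. For $0\le q\le Q$, round the points $i2^{-q}$ down to the grid. This gives nested partitions $\mathcal P_q$ of $[0,1]$. Their blocks have lengths in $[2^{-q-1},2^{1-q}]$, and hence at least $32\ell^4h$. Blocks of $\mathcal P_Q$ have lengths in $[\tau/4,\tau]$.

Write $j\in I$ when $[t_j,t_{j+1}]\subset I$. For $k\in I\in\mathcal P_Q$, set

$$
\omega_k=\frac1\tau\sum_{j\in I}h_j\|\xi_j-\xi_k\|,\qquad \Omega(\tau)=\sum_kh_k\omega_k. \tag{2}
$$

Appendix A bounds the transport error in terms of $\Omega(\tau)$. Appendix B bounds $\Omega(\tau)$ from the assumptions.

## 4 RESULTS

### 4.1 RATES FOR GENERAL TEACHER PATHS

**Theorem 1 (transport error under stability).** Assume (A1), (A2), and (A3) at $k=0$. With $\gamma=\min\{1/(2-\alpha),2/3\}$,

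$$
W_2(\widehat\mu_N,p_{\rm data})\le e^Le_0+Ce^L\Big(B+M(H+\sqrt L)\,\ell^4h^{\gamma}\Big)+\eta. \tag{3}
$$

For the second result, define

$$
\Lambda=\sum_k\mathrm{Lip}\big((T_k-\mathrm{id})|_{\operatorname{supp}\mu_k}\big).
$$

**Theorem 2 (Lipschitz increments on teacher states).** Assume (A1), (A2), and (A3) at every node. Then

$$
W_2(\widehat\mu_N,p_{\rm data})\le e^Le_0+Ce^L\Big(B+MH(1+\Lambda)\,\ell^9h^{1/(2-\alpha)}\Big)+\eta. \tag{4}
$$

The quantity $\Lambda$ enters linearly and ignores the behavior of $T_k$ off the teacher support. A recovery step may therefore contract infeasible states strongly without increasing it.

### 4.2 COMPLETED HEAT BRIDGES

The PAFM teacher is

$$
X(t)=D(Z(t)),\qquad Z(t)=(1-t)Z_0+te^{-(1-t)A}Z_1, \tag{5}
$$

where $Z_0\sim\mathcal N(0,I_r)$, $A$ is symmetric positive semidefinite, and $D:\mathbb R^r\to\mathbb R^d$. The coupling of $(Z_0,Z_1)$ is arbitrary. Call $D$ a *$C^{1,\alpha}$ completion with constant $K$* if it is $C^1$ and, in operator norm,

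$$
|\nabla D(z)|\le K,\qquad |\nabla D(z)-\nabla D(z')|\le K|z-z'|^\alpha .
$$

**Corollary 3 (heat-bridge rates).** Let $D$ be such a completion, let $\mathbb Ee^{|Z_1|/K}\le2$, and assume (A1). Then

$$
W_2(\widehat\mu_N,p_{\rm data})\le e^L(e_0+CB)+C'\min\big\{\ell^6h^\gamma,\ (1+\Lambda)\ell^{11}h^{1/(2-\alpha)}\big\}+\eta,
$$

where $C'$ depends only on $r$, $K$, $|A|$ and $L$.

Suppose instead that $D$ is $C^2$, $|\nabla D(z)|+|\nabla^2D(z)|\le Ke^{K|z|}$, and $\mathbb Ee^{|Z_1|^2/K}\le2$. Then the same bound holds with $\alpha=1$ and an extra factor $e^{C'\sqrt\ell}$ on the minimum. In particular, stability gives the rate $h^{2/3-o(1)}$.

The second case allows completions that exponentiate their free variables.

### 4.3 MATCHING LOWER BOUNDS

**Theorem 4 (optimality).** Fix $\alpha\in[0,1]$ and $\kappa\ge0$. In Eq. 5 take $r=2$, $d=3$, $A=\kappa I$, and independent standard Gaussians $Z_0,Z_1$. There are constants $c,K,L>0$ with the following property. For every sufficiently large $N$, there are a $C^{1,\alpha}$ completion with constant $K$ and maps $T_k$ on the uniform grid such that

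$$
e_0=B=\eta=0,\qquad \mathrm{Lip}(T_k-\mathrm{id})\le L/N,\qquad W_2(\widehat\mu_N,p_{\rm data})\ge cN^{-1/(2-\alpha)} .
$$

Table 1: Exponent of $h$ for $C^{1,\alpha}$ completions, ignoring logarithms. Larger is better.

| Smoothness | Eq. 1 | Theorem 1 | Theorem 2, bounded $\Lambda$ | Limit from Theorem 4 |
|---|---|---|---|---|
| $\alpha=0$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $0<\alpha\le1/2$ | $1/2$ | $1/(2-\alpha)$ | $1/(2-\alpha)$ | $1/(2-\alpha)$ |
| $1/2<\alpha\le1$ | $1/2$ | $2/3$ | $1/(2-\alpha)$ | $1/(2-\alpha)$ |

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** For $\alpha>1/2$ under stability alone, we only locate the optimal exponent between $2/3$ and $1/(2-\alpha)$. Optimality is meant in the worst case, since the completion in Theorem 4 depends on $N$ although its constants do not. Our bounds contain a factor $H$, logarithms, and an absolute constant in front of $B$, none of which appears in Eq. 1. They improve the convergence rate, and we do not claim smaller numerical bounds at the budgets $N\le20$ used in the PAFM experiments.

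**Conclusion.** The square-root rate is exact for Lipschitz completions and improves as soon as the derivative of the completion is Hölder continuous. This gain requires no new condition on the learned maps.

## A TRANSPORT ERROR FROM VELOCITY OSCILLATION

Appendices A and B assume (A1), (A2), and $\Gamma\le M$ almost surely. Appendix C removes the last restriction. Thus $|U_k|,|\bar U_k|\le M$, $|\xi_k|\le2M$ and $\|\xi_k\|\le M$. By (A2), two averages of $\dot X$ over subintervals of an interval of length $s$ differ by at most $Ms^\alpha$ in $L^2$. We use this fact repeatedly.

### A.1 An analytic transport potential

Fix $\sigma>0$, centers $y_1,\dots,y_n\in\mathbb R^d$ with $n\le e^H$, and offsets $f_i\ge0$. We regularize

$$
G(x)=\min_i\{|x-y_i|^2+f_i\}
$$

one level set at a time. Put $c_i(x)=(\sigma^2H^2+|x-y_i|^2)^{1/2}$. For $a\in[3,4]$ and $\theta\ge0$, define

$$
S_{\theta,i}=\mathbf 1_{\{\theta>f_i\}}\exp\Big(\frac{\sqrt{\theta-f_i}-a\,c_i(x)}\sigma\Big),\qquad S_\theta=\sum_iS_{\theta,i},
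$$

$$
g_a(x)=\int_0^\infty\frac{d\theta}{1+S_\theta},\qquad \rho_a(x)=\frac1\sigma\int_0^\infty\frac{S_\theta\,d\theta}{(1+S_\theta)^2}.
$$

The sum $S_\theta$ grows like $e^{\sqrt\theta/\sigma}$, locally uniformly in $(a,x)$. The integrals therefore converge, and we may differentiate under the integral sign.

**Lemma 5 (properties of the potential).** The function $g_a(x)$ is nondecreasing in $a$ and in each distance $|x-y_i|$. Moreover:

1. For every $i$, $\;G(x)-2\sigma^2\le g_a(x)\le f_i+16|x-y_i|^2+20\sigma^2H^2$.
2. We have $|\nabla g_a|\le4\rho_a$ and $\rho_a^2\le10\,\partial_ag_a$.
3. If $a<a'$, then $g_a(x)\le g_{a'}(x')+40|x-x'|^2/(a'-a)$.
4. The function $g_a$ extends holomorphically to the complex ball of radius $\sigma/12$ about each $x\in\mathbb R^d$. On the concentric closed ball of radius $\sigma/24$, $|\nabla g_a|\le C\rho_a(x)$ and $|\nabla^2g_a|\le C\rho_a(x)/\sigma$ in operator norm.

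*Proof.* Monotonicity is immediate from the definition.

(1) Let $\zeta$ be a standard logistic variable, which has mean zero and variance $\pi^2/3$. Keeping only the term $i$ in $S_\theta$ gives

$$
g_a(x)\le f_i+\int_0^\infty\mathbb P(ac_i+\sigma\zeta>\sqrt v)\,dv\le f_i+16c_i^2+4\sigma^2 .
$$

This implies the upper bound. For the lower bound, take $\theta=G(x)-v$ with $0<v<G(x)$. An index with $\theta>f_i$ satisfies $0<\theta-f_i\le|x-y_i|^2-v$. Since $ac_i\ge2|x-y_i|+\sigma H$, its term is at most $e^{-H-\sqrt v/\sigma}$. Hence $S_\theta\le e^{-\sqrt v/\sigma}$, and

$$
g_a(x)\ge\int_0^{G(x)}(1-S_\theta)\,d\theta\ge G(x)-2\sigma^2 .
$$

(2) The gradient bound follows from $|\nabla c_i|\le1$. Where $S_\theta>0$, put $\bar c_\theta=\sum_ic_iS_{\theta,i}/S_\theta$. Then

$$
\partial_ag_a=\frac1\sigma\int\frac{\bar c_\theta S_\theta}{(1+S_\theta)^2}\,d\theta .
$$

Since $\sigma\le c_i$, each index with $\theta>f_i$ satisfies

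$$
\sqrt{\theta-f_i}=ac_i+\sigma\log S_{\theta,i}\le(4+\log_+S_\theta)\,c_i .
$$

For $\theta\notin\{f_1,\dots,f_n\}$, Jensen's inequality now gives

$$
\partial_\theta S_\theta=\sum_{i:\,f_i<\theta}\frac{S_{\theta,i}}{2\sigma\sqrt{\theta-f_i}}\ge\frac{S_\theta}{2\sigma\bar c_\theta(4+\log_+S_\theta)} .
$$

The function $\theta\mapsto S_\theta$ is nondecreasing, including at its jumps. Changing variables between the jumps yields

$$
\frac1\sigma\int\frac{S_\theta\,d\theta}{\bar c_\theta(1+S_\theta)^2}\le2\int_0^\infty\frac{4+\log_+s}{(1+s)^2}\,ds=8+2\log2<10 .
$$

Cauchy–Schwarz proves $\rho_a^2\le10\,\partial_ag_a$.

(3) Parameterize the segment from $(a',x')$ to $(a,x)$ by $[0,1]$. By (2), the derivative of $g$ along it is at most $4\rho|x-x'|-(a'-a)\rho^2/10$. Maximize over $\rho$.

(4) Extend $c_i$ to complex arguments using the bilinear dot product and the principal square root. For $z\in\mathbb C^d$ with $|z|\le\sigma/12$, we have $|c_i(x+z)^2/c_i(x)^2-1|\le3|z|/c_i(x)\le1/4$. Therefore

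$$
|c_i(x+z)-c_i(x)|\le3|z|\le\sigma/4. \tag{6}
$$

Each $S_{\theta,i}$ is thus multiplied by some $e^w$ with $|w|\le1$. Such a factor has real part above $1/6$ and lies within distance $2$ of $1$. It follows that

$$
|1+S_\theta(x+z)|\ge\tfrac16(1+S_\theta(x)),\qquad |S_\theta(x+z)-S_\theta(x)|\le2S_\theta(x).
$$

The integral defining $g_a$ is consequently holomorphic, and $|g_a(x+z)-g_a(x)|\le12\sigma\rho_a(x)$. Cauchy's estimates in one and two complex directions finish the proof. □

### A.2 The error of one transition

Suppose that $\psi$ is holomorphic near the disc $|s|\le2\tau$ and bounded by $K$ on it. By Cauchy's estimates and $2^{-\ell}\le h$, its Taylor polynomial $P$ of degree $\ell$ satisfies

$$
|\psi(s)-P(s)|\le Kh|s|/\tau\qquad(|s|\le\tau). \tag{7}
$$

**Lemma 6 (polynomial sampling).** Let $I$ be an interval with grid endpoints and $|I|\ge32\ell^4h$. Every polynomial $P$ of degree at most $\ell$ with values in a real Hilbert space satisfies

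$$
\sup_I\|P'\|\le\frac{32\ell^4}{|I|^2}\sum_{j\in I}h_j\|P(t_j)\| .
$$

*Proof.* Markov's polynomial inequality states that $\sup_I\|P'\|\le2\ell^2|I|^{-1}\sup_I\|P\|$. The Hilbert-valued case follows from the scalar case by pairing with unit vectors. It implies that $\|P\|$ is at least half its maximum on a subinterval of length $|I|/(4\ell^2)$. Hence

$$
\sup_I\|P'\|\le\frac{16\ell^4}{|I|^2}\int_I\|P\|\le\frac{16\ell^4}{|I|^2}\Big(\sum_{j\in I}h_j\|P(t_j)\|+|I|\,h\sup_I\|P'\|\Big).
$$

The last term contributes at most half of the left side. □

**Lemma 7 (one-step cancellation).** Let $\tau$ be admissible. Suppose that $g:\mathbb R^d\to\mathbb R$ extends holomorphically to a neighborhood of the closed complex ball of radius $3M\tau$ about each real $x$. Suppose also that $|\nabla g|\le\rho(x)$ and $|\nabla^2g|\le\rho(x)/(M\tau)$ on that ball. With $Y=m_k(X_k)$ and $\rho(Y)\in L^2$,

$$
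\big|\mathbb E[g(X_{k+1})-g(Y)]\big|\le C\epsilon_k\|\rho(Y)\|,\qquad \epsilon_k=h_k\frac{\ell^4h}\tau(\omega_k+M\tau^\alpha).
$$

*Proof.* Since $X_{k+1}=Y+h_k\xi_k$,

$$
\mathbb E[g(X_{k+1})-g(Y)]=\int_0^{h_k}\mathbb E[\nabla g(Y+u\xi_k)\cdot\xi_k]\,du. \tag{8}
$$

Fix $u\in[0,h_k]$ and define

$$
\psi(s)=\mathbb E[\nabla g(Y+sU_k-u\bar U_k)\cdot\xi_k].
$$

This function is holomorphic near $|s|\le2\tau$ and bounded there by $M\|\rho(Y)\|$. The integrand in Eq. 8 is $\psi(u)$. Also $\psi(0)=0$, because $\mathbb E[\xi_k\mid X_k]=0$.

Let $j,k$ belong to the same block $I\in\mathcal P_Q$, and put $s_j=t_j-t_k$. Consider the points

$$
Y'=X_k+s_jU_k+(h_k-u)\bar U_k,\qquad Y''=X_j+(h_k-u)\bar U_j .
$$

The first is the argument of $\nabla g$ in $\psi(s_j)$. Both lie within $3M\tau$ of $Y$, and

$$
\|Y'-Y''\|\le M\tau^{1+\alpha}+h\|\bar U_j-\bar U_k\|\le\tau\big(2M\tau^\alpha+\|\xi_j-\xi_k\|\big).
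$$

Since $Y''$ is a function of $X_j$, we have $\mathbb E[\nabla g(Y'')\cdot\xi_j]=0$. Therefore

$$
\begin{aligned}
|\psi(s_j)|&\le\big|\mathbb E[(\nabla g(Y')-\nabla g(Y''))\cdot\xi_k]\big|+\big|\mathbb E[\nabla g(Y'')\cdot(\xi_k-\xi_j)]\big|\\
&\le\|\rho(Y)\|\big(3\|\xi_j-\xi_k\|+4M\tau^\alpha\big).
\end{aligned}
$$

Let $P$ be the degree-$\ell$ Taylor polynomial of $\psi$. Eq. 7, the inequality $h\le\tau^\alpha$, and Lemma 6 give

$$
\sup_{I-t_k}|P'|\le C\ell^4\tau^{-1}(\omega_k+M\tau^\alpha)\|\rho(Y)\| .
$$

Since $P(0)=0$, another use of Eq. 7 bounds $|\psi(u)|$ by $C\ell^4h\tau^{-1}(\omega_k+M\tau^\alpha)\|\rho(Y)\|$. Integrate in $u$. □

### A.3 Propagation through the rollout

Write $\Phi_0=\mathrm{id}$ and $\Phi_k=T_{k-1}\circ\dots\circ T_0$.

**Proposition 8 (oscillation bound on transport error).** Assume (A3) at $k=0$. For every admissible $\tau$,

$$
W_2\big((\Phi_N)_\#\mu_0,\mu_N\big)\le Ce^L\Big(B+MH\tau+\frac{\ell^4h}\tau\big(\Omega(\tau)+M\tau^\alpha\big)\Big). \tag{9}
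$$

*Proof.* Write $\mathcal Y_0=\{y_1,\dots,y_n\}$. Let $\iota$ be the first index of a point nearest to $X_0$, and set $p_i=\mathbb P(\iota=i)$. The measure $\nu=\sum_ip_i\delta_{\Phi_N(y_i)}$ is within $e^LMh$ of $(\Phi_N)_\#\mu_0$ in $W_2$. Kantorovich duality (Villani, 2009, Theorem 5.10) gives

$$
W_2^2(\nu,\mu_N)=\sup_{f\in[0,\infty)^n}\Big\{\mathbb E\min_i\big(|X_N-\Phi_N(y_i)|^2+f_i\big)-\sum_ip_if_i\Big\}. \tag{10}
$$

The restriction $f\ge0$ is harmless, since adding a constant to all offsets changes nothing.

Fix $f$, and put $\sigma=72e^LM\tau$ and $w_k=e^{L(1-t_k)}$. Let $g_a^k(x)$ be the potential with centers $w_k\Phi_k(y_i)$ and offsets $f_i$, evaluated at $w_kx$. Assumption (A1) and monotonicity in the distances imply

$$
g_a^{k+1}(T_k(x))\le g_a^k(x). \tag{11}
$$

Let $\Sigma=\sum_k(\epsilon_k+b_k)$ and $\delta_k=(\epsilon_k+b_k)/\Sigma>0$. Define $a_0=4$ and $a_{k+1}=a_k-\delta_k$, so that $a_N=3$. Fix $k$, let $Y=m_k(X_k)$, and set

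$$
F(a)=\mathbb Eg^{k+1}_{a_{k+1}}(X_{k+1})-\mathbb Eg^{k+1}_a(Y),\qquad a\in[a_{k+1},a_k].
$$

By Lemma 5(1) and Tonelli's theorem, $F$ is finite, nonincreasing and absolutely continuous, with $-F'=\mathbb E\,\partial_ag_a^{k+1}(Y)$ almost everywhere.

By Lemma 5(4), Lemma 7 applies to $g_a^{k+1}$ with weight $Ce^L\rho_a(w_{k+1}x)$. Monotonicity in $a$ and Lemma 5(2) give, for almost every $a$,

$$
F(a)\le\mathbb E\big[g_a^{k+1}(X_{k+1})-g_a^{k+1}(Y)\big]\le Ce^L\epsilon_k\sqrt{-F'(a)} .
$$

Let $a^*$ be the midpoint of $[a_{k+1},a_k]$. If $F(a^*)>0$, then $F>0$ on $[a_{k+1},a^*]$, where $(1/F)'\ge(Ce^L\epsilon_k)^{-2}$. Integration gives

$$
F(a^*)\le Ce^{2L}\epsilon_k^2/\delta_k,
$$

which also holds when $F(a^*)\le0$. Next, Lemma 5(3) and Eq. 11 give

$$
\mathbb Eg^{k+1}_{a^*}(Y)\le\mathbb Eg^k_{a_k}(X_k)+80e^{2L}b_k^2/\delta_k .
$$

Adding these two inequalities and summing over $k$, we obtain

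$$
\mathbb Eg_3^N(X_N)\le\mathbb Eg_4^0(X_0)+Ce^{2L}\Sigma^2 .
$$

Apply Lemma 5(1) on both sides, choosing $i=\iota$ on the right. The expression in braces in Eq. 10 is then at most

$$
16e^{2L}M^2h^2+22\sigma^2H^2+Ce^{2L}\Sigma^2,
$$

uniformly in $f$. Since $\Sigma=B+\ell^4h\tau^{-1}(\Omega(\tau)+M\tau^\alpha)$, Eq. 9 follows. □

The trivial bound $\Omega\le2M$ recovers the square-root rate up to logarithms and the factor $H$. We next show that $\Omega(\tau)$ decays with $\tau$, apart from a regression term.

## B TIME REGULARITY OF THE VELOCITY FLUCTUATION

Put $v_j=(T_j-\mathrm{id})/h_j$ and $\beta_j=b_j/h_j$. Then $\|v_j(X_j)-\bar U_j\|=\beta_j$, and (A1) implies

$$
(v_j(x)-v_j(y))\cdot(x-y)\le L|x-y|^2. \tag{12}
$$

### B.1 Regularity from stability

**Proposition 9 (energy estimate).** If $\alpha\le1/2$ and $\tau\ge h^{2/3}$ is admissible, then

$$
\Omega(\tau)\le C\big(\sqrt{MB}+(\ell+\sqrt L)M\tau^\alpha\big).
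$$

*Proof.* Extend $U_k$ and $\xi_k$ to step functions $U(t)$ and $\xi(t)$, constant on $[t_k,t_{k+1})$. For $s\in[h,1]$, define

$$
\mathcal E(s)=\int_0^{1-s}\|\xi(t+s)-\xi(t)\|^2dt,\qquad J(s)=\int_0^{1-s}\langle\xi(t),U(t+s)-U(t)\rangle\,dt .
$$

Suppose that $t\in[t_k,t_{k+1})$ and $t+s\in[t_j,t_{j+1})$. Then $j>k$, $t_j-t_k\le2s$ and $t_{j+1}-t_k\le3s$. Set

$$
\vartheta=2Ms^\alpha,\qquad \zeta=\frac{X_j-\mathbb E[X_j\mid X_k]}{t_j-t_k}.
$$

The variable $\zeta$ is the average velocity on $[t_k,t_j]$, centered conditionally on $X_k$. Conditional centering contracts $L^2$, so $\|\zeta\|\le M$ and $\|\zeta-\xi_k\|\le\vartheta$. We also have $\|U_j-U_k\|\le\vartheta$.

Since $\zeta$ is orthogonal to functions of $X_k$, Eq. 12 gives

$$
\langle\zeta,\bar U_j-\bar U_k\rangle\le\big\langle\zeta,v_j(X_j)-v_j(\mathbb E[X_j\mid X_k])\big\rangle+M\beta_j\le2LM^2s+M\beta_j .
$$

Replacing $\zeta$ by $\xi_k$ on the left costs at most $\vartheta(\|\xi_j-\xi_k\|+\vartheta)$. Insert the resulting bound into the identity

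$$
\|\xi_j-\xi_k\|^2=\|\xi_j\|^2-\|\xi_k\|^2+2\langle\xi_k,\bar U_j-\bar U_k\rangle-2\langle\xi_k,U_j-U_k\rangle .
$$

Use $2\vartheta\|\xi_j-\xi_k\|\le\frac12\|\xi_j-\xi_k\|^2+2\vartheta^2$, and integrate in $t$. The difference of squared norms telescopes and contributes at most $M^2s$. Since $s\le s^{2\alpha}$,

$$
\mathcal E(s)\le4|J(s)|+C\,\Xi(s),\qquad \Xi(s):=MB+(L+\ell^2)M^2s^{2\alpha}. \tag{13}
$$

It remains to bound $J$. For $s\le1/2$, write $\delta U(t)=U(t+s)-U(t)$. Then

$$
J(2s)=\int_0^{1-2s}\Big(\langle\xi(t),\delta U(t)\rangle+\langle\xi(t+s),\delta U(t+s)\rangle+\langle\xi(t)-\xi(t+s),\delta U(t+s)\rangle\Big)dt .
$$

The first two integrals each differ from $J(s)$ by at most $sM\vartheta$. The third is bounded in absolute value by

$$
\vartheta\sqrt{\mathcal E(s)}\le\frac{\mathcal E(s)}{4\ell}+\ell\vartheta^2 .
$$

Together with Eq. 13, this gives $(2-1/\ell)|J(s)|\le|J(2s)|+C\,\Xi(s)/\ell$. Because $\alpha\le1/2$, we have $\Xi(2s)\le2\Xi(s)$, and so

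$$
\Big(1-\frac1{2\ell}\Big)\frac{|J(s)|}{\Xi(s)}\le\frac{|J(2s)|}{\Xi(2s)}+\frac C\ell .
$$

On $(1/2,1]$, we have $|J|\le2M^2\le C\,\Xi$. Every $s\in[h,1]$ reaches this range within $\ell$ doublings, and $(1-1/(2\ell))^\ell\ge1/2$. Iteration gives $|J(s)|\le C\,\Xi(s)$. Hence $\mathcal E(s)\le C\,\Xi(s)$ on $[h,1]$.

Finally, Eq. 2 gives

$$
\Omega(\tau)\le\frac2\tau\int_0^\tau\!\!\int_0^{1-s}\|\xi(t+s)-\xi(t)\|\,dt\,ds\le\frac{4Mh}\tau+C\sqrt{\Xi(\tau)} .
$$

The claim follows because $h/\tau\le\sqrt\tau\le\tau^\alpha$. □

### B.2 Regularity from Lipschitz increments

**Proposition 10 (multiscale estimate).** Assume (A3) at every node. For every $\alpha\in[0,1]$ and every admissible $\tau$,

$$
\Omega(\tau)\le C\ell^5\big(B+\Lambda MH\tau+M\tau^\alpha\big).
$$

*Proof.* Let $\lambda_j$ be the Lipschitz constant of $v_j$ on $\operatorname{supp}\mu_j$, so that $\sum_jh_j\lambda_j=\Lambda$. In this proof, replace $v_j$ by a $\lambda_j$-Lipschitz extension of that restriction.

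*Approximation on one block.* Let $I\in\mathcal P_q$ have length $s$ and left endpoint $t_k$. Define $c_i$ as in Appendix A.1, with centers $\mathcal Y_k=\{y_i\}$ and $\sigma=25Ms$. For random vectors $Y$ and $W$ determined by the teacher path, put

$$
\pi_i(x)=\frac{e^{-c_i(x)/\sigma}}{\sum_{i'}e^{-c_{i'}(x)/\sigma}},\qquad \mathcal K_YW=\sum_i\pi_i(Y)\frac{\mathbb E[\pi_i(Y)W]}{\mathbb E\,\pi_i(Y)} .
$$

Given the path, draw a label $\iota$ with probabilities $\pi_i(Y)$. Then $\mathcal K_YW=\mathbb E[\,\mathbb E[W\mid\iota]\mid X(\cdot)\,]$. Hence $\mathcal K_Y$ contracts $L^2$, and every Lipschitz $v$ satisfies

$$
\|\mathcal K_Yv(Y)-v(Y)\|\le\|\mathbb E[v(Y)\mid\iota]-v(Y)\|\le\mathrm{Lip}(v)\,\|Y-y_\iota\| .
$$

Conditionally on the path, $c_\iota(Y)$ exceeds $\min_ic_i(Y)+\sigma(H+u)$ with probability at most $e^{-u}$. For $Y=X_j$ with $j\in I$, assumption (A3) and $|X_j-X_k|\le Ms$ therefore give $\|X_j-y_\iota\|\le CMHs$. Since $\mathcal K_{X_j}U_j=\mathcal K_{X_j}\bar U_j$, we obtain

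$$
\|\mathcal K_{X_j}U_k-\bar U_j\|\le Ms^\alpha+2\beta_j+C\lambda_jMHs. \tag{14}
$$

We also need to vary $Y$. Differentiate $\mathcal K_{Y_u}U_k$ along $Y_u=Y+u(Y'-Y)$, and put $\Theta=2|Y'-Y|/\sigma$. The bounds $|\nabla\pi_i|\le2\pi_i/\sigma$ and $|U_k|\le M$ show that the derivative has magnitude at most $M\Theta+2M\mathcal K_{Y_u}\Theta$. Thus

$$
\|\mathcal K_YU_k-\mathcal K_{Y'}U_k\|\le6M\|Y-Y'\|/\sigma. \tag{15}
$$

Now set $\psi(z)=\mathcal K_{X_k+zU_k}U_k$. For complex $|z|\le2s$, Eq. 6 shows that each $e^{-c_i/\sigma}$ is multiplied by some $e^w$ with $|w|\le1/4$. Each $\pi_i$ is then multiplied by a factor with modulus in $[1/2,2]$ and argument in $[-1/2,1/2]$. In particular,

$$
|\mathbb E\,\pi_i(X_k+zU_k)|\ge\tfrac12\cos(\tfrac12)\,\mathbb E\,\pi_i(X_k).
$$

So, for each path, $\psi$ is holomorphic near this disc and bounded by $CM$.

Let $P_I(t)$ be its degree-$\ell$ Taylor polynomial evaluated at $t-t_k$. This is an $L^2$-valued polynomial with $\sup_I\|P_I\|\le CM$. Apply Eq. 15 using $\|X_j-X_k-(t_j-t_k)U_k\|\le Ms^{1+\alpha}$. Together with Eqs. 7 and 14, this yields

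$$
\|\bar U_j-P_I(t_j)\|\le C(\beta_j+\lambda_jMHs+Ms^\alpha)\qquad(j\in I). \tag{16}
$$

*Comparison across scales.* Define

$$
E_I=\sum_{j\in I}h_j\|\bar U_j-P_I(t_j)\|,\qquad V_I=\sup_I\|P_I'\|,\qquad \mathsf e_q=B+\Lambda MH2^{-q}+M2^{-q\alpha}.
$$

Eq. 16 gives $\sum_{I\in\mathcal P_q}E_I\le C\mathsf e_q$. If $I\in\mathcal P_q$ lies in $I'\in\mathcal P_{q-1}$, Lemma 6 applied to $P_I-P_{I'}$ gives

$$
V_I\le V_{I'}+32\ell^4|I|^{-2}(E_I+E_{I'}).
$$

Each $I'$ contains two such blocks, so

$$
\sum_{I\in\mathcal P_q}|I|V_I\le\sum_{I'\in\mathcal P_{q-1}}|I'|V_{I'}+C\ell^42^q\mathsf e_q .
$$

Markov's inequality gives $V_{[0,1]}\le C\ell^2M$. The sequence $2^q\mathsf e_q$ is nondecreasing and $Q\le\ell$. Therefore $\sum_{I\in\mathcal P_Q}|I|V_I\le C\ell^52^Q\mathsf e_Q$. Since $\xi_j=U_j-\bar U_j$, Eq. 2 now gives

$$
\Omega(\tau)\le M\tau^\alpha+2\sum_{I\in\mathcal P_Q}E_I+\tau\sum_{I\in\mathcal P_Q}|I|V_I\le C\ell^5\mathsf e_Q .\qquad\square
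$$

## C PROOFS OF THE UPPER BOUNDS

### C.1 Proof of Theorems 1 and 2

By (A1), $W_2(\widehat\mu_N,(\Phi_N)_\#\mu_0)\le e^Le_0$. It thus suffices to bound $W_2((\Phi_N)_\#\mu_0,\mu_N)$. We will also use the pathwise estimate

$$
|\Phi_N(X_0)-X_N|\le e^L\sum_k\big(|T_k(X_k)-m_k(X_k)|+h_k|\xi_k|\big). \tag{17}
$$

**Bounded speed.** First suppose that $\Gamma\le M$ almost surely.

For Theorem 1, replace $\alpha$ by $\min\{\alpha,1/2\}$. This preserves (A2) and makes $\gamma=1/(2-\alpha)$, so that $1-\gamma+\alpha\gamma=\gamma$. Let $\tau$ be the smallest integer power of two that is at least $128\ell^4h^\gamma$.

If $\tau>1$, the bound $e^L(B+M)$ from Eq. 17 already proves the claim. Otherwise $\tau$ is admissible, $\tau\ge h^{2/3}$, and $\ell^4h/\tau\le h^{1-\gamma}$. Propositions 8 and 9 bound the distance by

$$
Ce^L\Big(B+MH\ell^4h^\gamma+h^{1-\gamma}\sqrt{MB}+(\ell+\sqrt L)M\ell^2h^\gamma\Big).
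$$

Since $\gamma\le2/3$,

$$
h^{1-\gamma}\sqrt{MB}\le B+Mh^{2-2\gamma}\le B+Mh^\gamma .
$$

This proves Eq. 3.

For Theorem 2, put $\gamma'=1/(2-\alpha)$, and let $\tau$ be the smallest integer power of two that is at least $128\ell^9h^{\gamma'}$. Eq. 17 again handles $\tau>1$. Otherwise $\ell^9h/\tau\le h^{1-\gamma'}\le1$, and Propositions 8 and 10 give the bound

$$
Ce^L\big(B+MH(1+\Lambda)\tau+Mh^{1-\gamma'}\tau^\alpha\big).
$$

Both $\tau$ and $h^{1-\gamma'}\tau^\alpha$ are at most $C\ell^9h^{\gamma'}$. This proves Eq. 4.

**Unbounded speed.** Let $\mathcal G=\{\Gamma\le M\}$, and use primes for quantities under $\mathbb P(\cdot\mid\mathcal G)$. Since $\mathbb P(\mathcal G)\ge1/2$, the conditioned process has bounded speed and satisfies the assumptions with $2M$ in place of $M$. Also $\Lambda'\le\Lambda$.

To bound $B'$, let $p=\mathbb P(\mathcal G\mid X_k)$. On $\{p>0\}$,

$$
m_k'(X_k)-m_k(X_k)=\frac{h_k}p\,\mathbb E[\xi_k\mathbf 1_{\mathcal G}\mid X_k]=-\frac{h_k}p\,\mathbb E[\xi_k\mathbf 1_{\mathcal G^c}\mid X_k].
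$$

Apply conditional Cauchy–Schwarz to the first expression where $p<1/2$, and to the second where $p\ge1/2$. This gives

$$
\|m_k'-m_k\|^2_{L^2(\mu_k')}\le Ch_k^2\,\mathbb E\big[|\xi_k|^2(\mathbf 1_{\{p<1/2\}}+\mathbf 1_{\mathcal G^c})\big]\le CM^2h^2h_k^2 .
$$

The last step uses $\mathbb E|\xi_k|^4\le16M^4$ and $\mathbb P(p<1/2)\le2\mathbb P(\mathcal G^c)\le2h^4$. Hence $B'\le\sqrt2B+CMh$.

Couple the two laws conditioned on $\mathcal G$ optimally, and pair $\Phi_N(X_0)$ with $X_N$ on $\mathcal G^c$. By Eq. 17,

$$
W_2\big((\Phi_N)_\#\mu_0,\mu_N\big)\le W_2\big((\Phi_N)_\#\mu_0',\mu_N'\big)+e^L(B+2Mh).
$$

The bounded-speed case completes both proofs. □

### C.2 Proof of Corollary 3

Let $\Theta=1+|Z_0|+|Z_1|$. Eq. 5 gives $|Z|+|\dot Z|+|\ddot Z|\le C'\Theta$ on $[0,1]$. In the first case, the chain rule yields

$$
\Gamma\le C'\Theta,\qquad |\dot X(t)-\dot X(s)|\le C'\Theta^2|t-s|^\alpha .
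$$

The variable $\Theta$ has an exponential tail, so (A2) holds with $M=C'\ell$.

Choose $\varrho\le C'\ell$ with $\mathbb P(\Theta>\varrho)\le h^4$. Take an $h$-net of the ball of radius $\varrho$ in $\mathbb R^r$ that contains the origin and has at most $(1+2\varrho/h)^r$ points. The distance from $X_k$ to its image under $D$ is at most $K(h+\Theta\mathbf 1_{\{\Theta>\varrho\}})$. This has $L^2$ norm at most $C'h$. Thus (A3) holds at every node with $H=C'\ell$.

In the second case, $\Theta$ has a Gaussian tail and $\Gamma+\sup_t|\ddot X(t)|\le e^{C'\Theta}$. We may take $\varrho\le C'\sqrt\ell$. The distance to the image of the net is at most $Ke^{K\varrho}h+e^{C'\Theta}\mathbf 1_{\{\Theta>\varrho\}}$. Hence (A2) and (A3) hold with $\alpha=1$, $M=e^{C'\sqrt\ell}$ and $H=C'\ell$.

In each case, substitute these values into Theorems 1 and 2. □

## D ACCUMULATED AVERAGING GAPS AND THE LOWER BOUND

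The example makes the constraint averaging gap of Anonymous (2026) keep one sign at every step along a fixed fraction of trajectories.

*Proof of Theorem 4.* Constants in this proof may depend on $\kappa$. Put $h=1/N$ and $\mathbf w(t)=(1-t,\,te^{-\kappa(1-t)})$. Gaussian regression gives

$$
Z(t_{k+1})=a_kZ(t_k)+s_k\zeta,
$$

where $\zeta\sim\mathcal N(0,I_2)$ is independent of $Z(t_k)$, and

$$
a_k=\frac{\mathbf w(t_k)\cdot\mathbf w(t_{k+1})}{|\mathbf w(t_k)|^2},\qquad s_k=\frac{\det(\mathbf w(t_k),\mathbf w(t_{k+1}))}{|\mathbf w(t_k)|}.
$$

The curve $\mathbf w$ is smooth and does not vanish. The determinant is at least

$$
e^{-\kappa(1-t_k)}\big((1-t_k)t_{k+1}-(1-t_{k+1})t_k\big)\ge e^{-\kappa}h .
$$

Hence $|a_k-1|\le Ch$ and $ch\le s_k\le Ch$. For large $N$, all products $a_0\cdots a_k$ lie in a fixed interval $[1/K_0,K_0]$.

Choose a smooth function $\chi$, compactly supported in $(0,\infty)$ and equal to one near $[1/K_0,2K_0]$. For a constant $\varepsilon\in(0,1)$ fixed below, put

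$$
n=\lfloor\varepsilon N^{1/(2-\alpha)}\rfloor,\qquad \phi(z)=n^{-1-\alpha}\chi(|z|)\cos(n\arg z),\qquad D(z)=(z,\phi(z)).
$$

For large $N$ we have $n\ge1$, $hn\le\varepsilon$ and $hn^{2-\alpha}\le1$. Moreover $|\nabla^j\phi|\le Cn^{j-1-\alpha}$ for $j\le4$. It follows that

$$
|\nabla\phi(z)-\nabla\phi(z')|\le Cn^{-\alpha}\min\{1,n|z-z'|\}\le C|z-z'|^\alpha .
$$

So $D$ is a $C^{1,\alpha}$ completion with a constant independent of $N$. Take $p_{\rm data}=\mu_N$ and $\widehat\mu_0=\mu_0$, so that $e_0=\eta=0$.

Define $G_k(z)=\mathbb E\phi(z+s_k\zeta)-\phi(z)$ and, for $(z,y)\in\mathbb R^2\times\mathbb R$,

$$
T_k(z,y)=\big(a_kz,\ y+\phi(a_kz)-\phi(z)+G_k(a_kz)\big).
$$

On the graph of $\phi$ this map equals $m_k$, so $B=0$. Dilation preserves the angle, and therefore

$$
\phi(a_kz)-\phi(z)=n^{-1-\alpha}\big(\chi(a_k|z|)-\chi(|z|)\big)\cos(n\arg z).
$$

This function has gradient at most $Ch$. Since $\zeta$ is centered, Taylor's formula gives $|\nabla G_k|\le Ch^2n^{2-\alpha}\le Ch$. Thus $\mathrm{Lip}(T_k-\mathrm{id})\le Ch$.

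The residual $R(z,y)=y-\phi(z)$ satisfies

$$
R(T_k(z,y))=R(z,y)+G_k(a_kz).
$$

Consider the event $\{1\le|Z_0|\le2,\ \cos(n\arg Z_0)\ge1/2\}$, whose probability is a positive constant. On this event, the rollout from $D(Z_0)$ keeps its angle and stays where $\chi=1$. At the visited points $z$, Taylor's formula and the vanishing of odd Gaussian moments give

$$
\begin{aligned}
G_k(z)&=\tfrac12s_k^2\,\Delta\phi(z)+O(h^4n^{3-\alpha})\\
&=-\frac{s_k^2n^{1-\alpha}\cos(n\arg z)}{2|z|^2}+O(h^4n^{3-\alpha})\le-(c-C\varepsilon^2)h^2n^{1-\alpha}.
\end{aligned}
$$

Fix $\varepsilon$ so that $C\varepsilon^2\le c/2$. Summing over the $N$ steps shows that, on this event, the final residual has magnitude at least

$$
\tfrac c2\,hn^{1-\alpha}\ge c'N^{-1/(2-\alpha)} .
$$

The function $R$ is $C$-Lipschitz and vanishes on $\operatorname{supp}p_{\rm data}$. Consequently,

$$
W_2(\widehat\mu_N,p_{\rm data})\ge C^{-1}\|R\|_{L^2(\widehat\mu_N)}\ge c''N^{-1/(2-\alpha)}.\qquad\square
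$$
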